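# A Trichotomy for Lifted MAP Inference by Binding Pattern

Claude

*Autonomous unpublished manuscript*

## Abstract

The single occurrence rule of Mittal, Goyal, Gogate and Singla lifts MAP inference in a Markov logic network (MLN) by examining how predicates bind logical variables. We determine how far such reasoning can go. The *binding pattern* of an MLN records which variables, and which pairs of variables, are bound together. We attach to each pattern two easily computed numbers, its *degree* and its *core width*, and prove a trichotomy. It concerns fixed quantifier-free formulas without evidence, with weights and domain sizes given in binary. If the core width is at most two and the degree at most three, MAP inference for every MLN following the pattern takes time polylogarithmic in the domain sizes. If the core width is at most two and the degree is larger, it takes time polynomial in the domain sizes, and it is NP-complete for some such MLN. Every remaining pattern is followed by an MLN whose MAP problem is NEXP-complete. Hence, unless EXP = NEXP, one greedy procedure recognizes exactly the patterns that guarantee domain lifted MAP inference.

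## 1 Introduction

A Markov logic network describes a large graphical model by a few weighted first-order formulas. Lifted inference tries to answer queries without building that model, usually through rules that recognize a structure and shrink the problem. For MAP queries, such rules include partial inversion [7], uniform assignments [1] and the reduction of non-shared MLNs [21]. Mittal et al. [19] showed that a class of bound variables can be given a one-element domain if no formula contains two of its members. Sharma et al. [23] adapted this single occurrence rule to marginal MAP, and Sarkhel et al. [22] encoded lifted MAP as an integer polynomial program.

These results give sufficient conditions, as do the liftability theorems for two-variable theories and their extensions [15, 16, 24, 25]. Lower bounds are known for particular theories [4, 13], but they do not say what happens whenever the rules fail. Dichotomies exist when every ground atom has its own weight [5, 9], and they do not carry over to the symmetric setting of MLNs [9]. Mittal et al. asked how much more structure MAP inference can exploit. They also asked how their rule should be ordered with the binomial rule [14], which conditions on unary predicates.

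In this paper, we answer the first question for all criteria that depend only on how variables and pairs of variables are bound. We work with quantifier-free MLNs without evidence, and treat weights as part of the input. Our *peeling* procedure ignores bindings made through unary predicates, deletes a single occurrence class, and repeats. Its outcome does not depend on the order of deletions. If at most two variables survive in each formula, MAP inference is domain lifted. If three survive in some formula, then an MLN that makes no new bindings has a NEXP-complete MAP problem. Among the liftable patterns, a second number separates polylogarithmic time from NP-completeness.

The main difficulty is the NEXP lower bound, which has to cover every pattern on which peeling fails. Such a pattern need not permit equality, or two occurrences of a binary predicate in one formula. We first force a logarithmic number of levels of geometrically decreasing size, and then use these levels to give every constant a distinct name.

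## 2 Background

An MLN $M$ consists of quantifier-free formulas $f_i$, without constants or function symbols, and rational weights $w_i$ of either sign. Each variable ranges over a finite nonempty domain. The weight of an assignment $\mathbf x$ to the ground atoms is $\sum_i w_i n_i(\mathbf x)$, where $n_i(\mathbf x)$ counts the true groundings of $f_i$. A MAP assignment maximizes this weight.

We allow equality atoms, and assume that no atom repeats a variable. Repetitions can be removed by introducing one predicate for each equality pattern of the arguments. Our lower bounds do not use equality.

In the problem $\mathrm{MAP}(M)$, the formulas are fixed. The input consists of the weights, the domain sizes and a threshold, all in binary, and the question is whether some assignment reaches the threshold. Following [16], inference is *domain lifted* if it takes time polynomial in the domain sizes and the bit length of the other data. We call it *nearly domain independent* if it takes time polynomial in the input length. This is weaker than the domain independence of [19], but when bit operations are counted, even rescaling a weight by a domain size takes logarithmic time.

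We use three known results. Two variables are *bound* if they occupy the same position of a predicate or are joined by an equality atom. A class of the resulting equivalence relation is *single occurrence* if no formula contains two of its members.

**Fact 2.1** ([19], Theorem 4.1). *Reduce the domain of a single occurrence class from $r$ constants to one, and multiply by $r$ the weight of each formula containing a variable of the class. The maximum weight is unchanged, and a MAP assignment is recovered by treating all $r$ constants alike.*

Such a class cannot appear in an equality atom, so equality does not affect this fact.

**Fact 2.2** ([18]). *Given positive integers $a,b,c$ in binary, it is NP-complete to decide whether $as^2+bt=c$ has a solution in positive integers.*

**Fact 2.3** ([8], Theorem 2.2). *There are a finite set of tiles, horizontal and vertical compatibility relations $\mathsf H,\mathsf V$, and a tile $t_1$ for which the following problem is NEXP-complete. Given $n$ in binary, decide whether the $n\times n$ grid has a compatible tiling with $t_1$ in all four corners.*

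## 3 Basic Framework

### 3.1 Motivation

Start from the running example of [19]:

$$Parent(X,Y)\wedge Friend(Y,Z)\Rightarrow Knows(X,Z).$$

Form $M_1$ by adding the first formula below, and $M_2$ by adding the second:

$$Parent(U,V)\wedge Friend(V,W)\wedge Smokes(U)\wedge Smokes(V)\wedge\neg Smokes(W),$$

$$Friend(U,V)\wedge Parent(V,W)\Rightarrow Knows(U,W).$$

Both theories have two formulas with three variables each, and in both all six variables form one class. The binding relation on variables cannot tell them apart. Yet we will see that $M_1$ is nearly domain independent, whereas copies of the six atoms of $M_2$ suffice to build a NEXP-complete problem. The difference is that the class in $M_1$ falls apart once $Smokes$ is known. To detect this, we must also record which *pairs* are bound.

### 3.2 Notation and Preliminaries

**Definition 3.1.** *A* binding pattern *$\mathcal B$ consists of finitely many disjoint finite sets of variables, called* scopes, *and two equivalence relations. The relation $\sim$ is on variables. The relation $\approx$ is on* pairs, *meaning ordered pairs of distinct variables from one scope. We require that $(X,Y)\approx(X',Y')$ implies $(Y,X)\approx(Y',X')$ and $X\sim X'$.*

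*An MLN* follows *$\mathcal B$ if it has one domain for each $\sim$-class and its variables can be named so that:*

1. *Each formula takes its variables from one scope. Several formulas may use the same scope.*
2. *If $P(X_1,\dots,X_k)$ and $P(X'_1,\dots,X'_k)$ both occur, then $X_i\sim X'_i$ for all $i$, and $(X_i,X_j)\approx(X'_i,X'_j)$ for all $i\ne j$.*
3. *If $X=Y$ occurs, then $(X,Y)\approx(Y,X)$.*

Every MLN $M$ follows its own pattern $\mathcal B(M)$, which has one scope per formula and the smallest possible relations.

Call a set of variables *single occurrence* if it meets every scope at most once. For a set $L$ of variables, let $\sim_L$ be the smallest equivalence relation on $L$ such that

$$X\sim_L X'\quad\text{whenever}\quad (X,Y)\approx(X',Y')\ \text{ and }\ X,Y,X',Y'\in L.$$

This relation refines $\sim$. It disregards predicates that have only one argument in $L$.

---

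**Algorithm 1** Peeling a binding pattern

**peel**(pattern $\mathcal B$)
 $L\leftarrow$ all variables
 **while** some class $\bar X$ of $\sim_L$ is single occurrence **do** $L\leftarrow L\setminus\bar X$
 **return** $L$

---

Call a set $S$ *stable* if no class of $\sim_S$ is single occurrence.

**Lemma 3.1.** *In any order of deletions, Algorithm 1 returns the largest stable set. At every stage, if $(X,Y)\approx(X',Y')$ and $X,Y\in L$, then $X',Y'\in L$.*

*Proof.* If $S\subseteq L$ is stable, every $\sim_S$-class lies in a $\sim_L$-class, so no member of $S$ can be deleted. The output is itself stable, which proves the first claim. The second claim holds initially. If it holds for $L$ and $X,Y$ survive the next deletion, then $X'\sim_L X$ and $Y'\sim_L Y$ survive too. $\square$

**Definition 3.2.** *The output of Algorithm 1 is the* core. *The* core width *$\mathrm{cw}(\mathcal B)$ is the largest number of core variables in a scope. The* degree *$\deg(\mathcal B)$ is the largest number of variables in a scope whose $\sim$-classes are not single occurrence.*

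Single occurrence MLNs have degree and core width zero. Both $M_1$ and $M_2$ have degree three, but their core widths are zero and three, respectively. One deletion can enable another. In $R(X,Z)\wedge R(Y,Z)\Rightarrow E(X,Y)$, the variables $X$ and $Y$ can be deleted only after $Z$.

### 3.3 The Trichotomy

**Theorem 3.1.** *Let $\mathcal B$ be a binding pattern.*

1. *If $\mathrm{cw}(\mathcal B)\le2$ and $\deg(\mathcal B)\le3$, then MAP inference is nearly domain independent for every MLN following $\mathcal B$.*
2. *If $\mathrm{cw}(\mathcal B)\le2$ and $\deg(\mathcal B)\ge4$, then $\mathrm{MAP}(M)$ is domain lifted and in NP for every $M$ following $\mathcal B$. It is NP-complete for some such $M$.*
3. *If $\mathrm{cw}(\mathcal B)\ge3$, then $\mathrm{MAP}(M)$ is NEXP-complete for some $M$ following $\mathcal B$. This $M$ has no domain lifted MAP algorithm unless EXP = NEXP.*

The theorem follows from Theorems 4.2, 4.3 and 5.1 below.

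## 4 Exploiting a Narrow Core

We show that when the core width is at most two, some MAP assignment uses only boundedly many kinds of constants.

### 4.1 Peeling Rule for Lifting MAP

**Definition 4.1.** *An assignment is* $K$-regular *if each domain can be split into at most $K$ linearly ordered* cells *so that the value of a ground atom depends only on its predicate, the cells of its arguments, and the comparisons ($<,=,>$) between arguments in the same cell. The list of these values is its* table.

**Theorem 4.1.** *Let $M$ follow a pattern of core width at most two. There is a number $K$, independent of the weights and domain sizes, such that $M$ always has a $K$-regular MAP assignment.*

The proof alternates between splitting cells, as the binomial rule does, and applying the single occurrence argument inside each cell. The latter is a form of Zykov's symmetrization [27]. The last step is the usual treatment of two-variable theories [24, 25].

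*Proof.* Start with any MAP assignment and one cell per domain. We follow Algorithm 1 and maintain this invariant:

> If some atom has a variable outside $L$ in a given position, then its predicate depends on the argument in that position only through its cell.

Call a predicate *open* if one of its atoms has at least two variables in $L$. By Lemma 3.1, all atoms of an open predicate have their $L$-variables in the same positions, which we call *live*. The two variables of an equality atom form a stable set and are never deleted.

**Splitting.** A predicate that is not open depends on all but at most one argument only through cells. Classify the constants for that remaining argument by the values the predicate takes as the other arguments range over the cells. Refine the partition accordingly, for every such predicate. The new number of cells is bounded in terms of the old number and the formulas. The invariant persists, and predicates that are not open now depend only on cells.

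**Deleting a class.** Suppose the algorithm deletes $\bar X$. First split as above. The variables that appear in a given live position of an open predicate are all $\sim_L$-equivalent. So a position of an open predicate holds an $\bar X$-variable in all of its atoms or in none. There is at most one such position, because $\bar X$ is single occurrence.

For a constant $a$, let the *slice* $s_a$ list the values of the open ground atoms with $a$ in that position, indexed by the predicate and the other arguments. Different slices involve different ground atoms. A ground formula whose $\bar X$-variable equals $a$ involves no slice except $s_a$. A formula without an $\bar X$-variable involves none. With everything outside the slices fixed, the weight is therefore

$$\text{const}+\sum_a g_a(s_a).$$

All other atoms containing an $\bar X$-variable depend only on cells. Hence the function $g_a$ depends only on the cell of $a$. In each cell, copy a best slice to all constants. The weight does not decrease. Copying preserves the invariant for the earlier positions and establishes it for $L\setminus\bar X$.

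**The core.** When the algorithm stops, split once more. Every open predicate now has exactly two live positions. Order the disjoint union of the domains so that cells are intervals. For $a\le b$, let the *block* $s_{ab}$ list the values of the open ground atoms having $(a,b)$ or $(b,a)$ in their live positions.

A formula has at most two core variables, so each ground formula involves at most one block. The weight is thus $\text{const}+\sum_{a\le b}g_{ab}(s_{ab})$. The function $g_{ab}$ depends only on the two cells and on whether $a=b$. For each such combination, copy a best block to all the others. The result is a regular MAP assignment. The number of splittings is bounded, and so is the number of cells. $\square$

### 4.2 Nearly Domain Independent Lifted MAP

**Theorem 4.2.** *Let $M$ follow $\mathcal B$, with $\mathrm{cw}(\mathcal B)\le2$. Then $\mathrm{MAP}(M)$ is domain lifted and in NP. If also $\deg(\mathcal B)\le3$, then the table and cell sizes of a MAP assignment can be found in time polynomial in the input length.*

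*Proof.* A single occurrence $\sim$-class is a union of single occurrence classes of $M$. Reduce these to one constant by Fact 2.1, and apply Theorem 4.1. There are boundedly many tables.

Fix a table, and let $z_c\ge0$ be the size of cell $c$. Group the groundings of a formula by the cells of its variables and the comparisons within cells. The table determines the truth value on each group. A group that uses $j_c$ distinct constants from cell $c$ has $\prod_c\binom{z_c}{j_c}$ members. The reduced domains have one cell of size one. So the weight is a polynomial of degree at most $\deg(\mathcal B)$ in the remaining cell sizes, which must add up to the domain sizes.

Enumerating tables and sizes gives a domain lifted algorithm. Guessing them gives membership in NP. The last claim follows from Lemma 4.1. $\square$

**Lemma 4.1.** *Fix $m$. A rational polynomial $p$ of degree at most three can be minimized in polynomial time over the integer points of a bounded rational polytope $\Pi=\{z\in\mathbb R^m: z\ge0,\ Az=b\}$.*

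We claim no novelty for this lemma. The quadratic case is due to Ari and Hildebrand [2] and to Wei (see [26]), and the cubic case is a subject of [12]. We give a proof for completeness, using the boxes of [11] and the cutting scheme of [20].

*Proof.* Cover the integer points of $\Pi$ by polynomially many pieces $Q$, each obtained by restricting every coordinate to $\{0\}$ or to an interval $[2^j,2^{j+1}-1]$. We search each piece and return the best point visited. For correctness, consider the piece containing a minimizer $z^*$.

Let $H$ be the Hessian of $p$, which is affine in $z$. If $e$ is a difference of integer points of $Q$, then $z^*\pm e\in\Pi$, so

$$e^{\top}H(z^*)e=p(z^*+e)+p(z^*-e)-2p(z^*)\ge0.$$

Given an integer point $y\in Q$, we compute a vector $h$ such that $h\cdot(z^*-y)<0$ unless $y$ is optimal. Test whether some integer $y'\in Q$ gives $e^\top H(y)e<0$ for $e=y'-y$.

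- If so, let $h$ be the gradient of the affine function $z\mapsto-e^\top H(z)e$.
- If not, the second derivative of $p$ along the segment from $y$ to $z^*$ is nonnegative at both ends. Then $p$ is convex on that segment, and $h=\nabla p(y)$ works.

For quadratic $p$, the first case is impossible in this piece and we skip the test. For cubic $p$, the test is an instance of the quadratic case, after adding slack variables.

The search maintains a polytope $Q'$, initially $Q$, and works in its affine hull. It stops if that hull has no integer point. If $Q'$ is a single integer point, it visits that point and stops. Otherwise let $c$ be the centroid of $Q'$, and use Lenstra's algorithm [17] to look for an integer $y\in(c+Q')/2$. Visit $y$ and compute $h$. Stop if $h\cdot z$ is constant on $Q'$, and otherwise add the cut $h\cdot(z-y)\le0$.

Writing $y=(c+q)/2$ with $q\in Q'$, we see that $y$ is the centroid of $(q+Q')/2\subseteq Q'$. A half-space through the centroid of a convex body contains at least a third of its volume [10]. So each cut removes at least a fraction $2^{-m}/3$ of the volume of $Q'$.

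After polynomially many rounds, either no $y$ exists or $Q'$ has less volume than a fundamental cell of the lattice. In both cases, a translate of $Q'/2$ has no lattice point. By the flatness theorem [17], the integer points of $Q'$ lie on boundedly many parallel hyperplanes, computable in polynomial time. Recurse on these. The recursion has depth at most $m$, and $z^*$ is never discarded before an optimal point is visited. $\square$

### 4.3 The Limit at Degree Four

The next reduction adapts the hardness proof for quartic integer programs [6]. From now on we minimize *costs*. A cost is a constant plus a linear combination of counts of true groundings. Negating its coefficients gives the weights of an MLN, and its constant goes into the threshold.

**Theorem 4.3.** *If $\deg(\mathcal B)\ge4$, then $\mathrm{MAP}(M)$ is NP-hard for some $M$ following $\mathcal B$.*

*Proof.* Choose $X_1,\dots,X_4$ in one scope, with $\sim$-classes that are not single occurrence. Introduce unary predicates $S_i,T_i$ on the class of $X_i$, and let $s_i,t_i$ count their true atoms. A product of counts with distinct indices is expressed by a conjunction in this scope. The squares $s_i^2$ and $t_i^2$ are expressed in a scope containing two variables of the class of $X_i$.

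Given $a,b,c$ as in Fact 2.2, give all domains size $c$ and put $q(s,t)=(a(s+1)^2+b(t+1)-c)^2$. Obtain $\tilde q$ by attaching the index $i$ to the $i$-th factor of each monomial of $q$. Let $\Omega$ exceed $c^4$ times the sum of the absolute coefficients of $q$. Consider the cost

$$\tilde q+\Omega\sum_{i=2}^4\big((s_i-s_1)^2+(t_i-t_1)^2\big).$$

It is positive unless all $s_i$ agree and all $t_i$ agree, in which case it equals $q(s_1,t_1)$. So its minimum is at most zero exactly when the equation is solvable. $\square$

## 5 Exploiting a Wide Core

We now show that any pattern left unresolved by peeling can encode tilings.

**Theorem 5.1.** *If $\mathrm{cw}(\mathcal B)\ge3$, then $\mathrm{MAP}(M)$ is NEXP-complete for some $M$ following $\mathcal B$. This $M$ has no equality, only unary and binary predicates, and at most three variables per formula. Hardness holds when all domains have the same size $n$ and the weights are integers bounded by a polynomial in $n$.*

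Membership in NEXP follows by guessing the ground assignment. Sections 5.1–5.3 prove hardness.

### 5.1 Choosing the Variables

**Lemma 5.1.** *There is a nonempty stable set $L$ that meets each scope in zero or at least three variables.*

*Proof.* Let $S$ be the core. Let $L$ consist of its variables in scopes that have at least three core variables.

Consider a shortest chain of generating steps of $\sim_S$ between two variables. An interior variable outside $L$ has only one possible partner in its scope. Both adjacent steps would use that same pair, and transitivity of $\approx$ would shorten the chain. So all interior variables lie in $L$. In particular, $\sim_S$ and $\sim_L$ agree on $L$.

Let $X\in L$. Its $\sim_S$-class contains two variables $U,U'$ of one scope. If they lie in $L$, we are done. Otherwise, a shortest chain from $X$ to $U$ ends with a step $(V,V')\approx(U,U')$, where $V,V'\in L$. Then $V$ and $V'$ both belong to the class of $X$. $\square$

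For the rest of the proof, variables come from $L$, and *class* means $\sim_L$-class. A *triple* consists of three distinct variables of one scope. Every pair extends to a triple. Let $N$ be the number of classes. For each class $u$, fix a triple $(X_u,X'_u,Y_u)$ with $X_u,X'_u\in u$.

Every domain has size $n$, and we regard each class as having its own copy of the domain. We use predicates with fixed finite ranges, each encoded by several Boolean predicates with the same arguments. A family of binary predicates $Q_{XY}(X,Y)$ is *shared* if it has one predicate for each $\approx$-class of pairs. Shared predicates, unary predicates on a class, and predicates used on a single pair all respect $\mathcal B$.

By the definition of $\sim_L$, any two pairs whose first variables lie in the same class are connected by the following moves:

$$(X,Y)\to(X,Z)\ \text{ within a triple},\qquad (X,Y)\to(X',Y')\approx(X,Y).\tag{1}$$

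The second move changes neither the shared predicates nor the classes of the two variables.

### 5.2 Building the Levels

Fix an integer $T$ with $2^{T-11}>12N$. Write $[z]=\max(-T,\min(T,z))$ and $R_j=\lfloor n/2^j\rfloor$. Introduce a unary predicate $F$ on each class, with range $\{0,\dots,T\}$, and shared predicates $D_{XY}$ with range $\{-T,\dots,T\}$.

**Definition 5.1.** *An assignment is* levelled *if the constants have levels $\ell(a)\in\{0,1,\dots\}$ such that each class has exactly $R_j$ constants of level at least $j$, for every $j$, and*

$$F(a)=[\ell(a)],\qquad D_{XY}(a,b)=[\ell(a)-\ell(b)].$$

Levelled assignments exist, and they meet two requirements.

**(R1)** For every triple $(X_1,X_2,X_3)$ and constants $a_1,a_2,a_3$, there are integers $i_1,i_2,i_3\ge0$ with $F(a_p)=[i_p]$ for all $p$ and $D_{X_pX_q}(a_p,a_q)=[i_p-i_q]$ for all $p\ne q$.

**(R2)** In every class, $\#\{a:F(a)\ge j\}=R_j$ for $1\le j\le T$.

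Requirement (R1) restricts nine finite-valued atoms, so it is a quantifier-free formula. Let $C_0$ be the number of its violated groundings plus the sum of the squared errors in (R2). The squares are expressed using $X_u$ and $X'_u$.

Next, we ask each constant to check two much smaller sets. For a constant $c$ substituted for $Y_u$, put

$$\alpha_u(c)=\#\{a:D_{X_uY_u}(a,c)\ge T-1\}-2\,\#\{a:D_{X_uY_u}(a,c)=T\}.$$

Define $\alpha'_u(c)$ in the same way with $X'_u$ in place of $X_u$, and set

$$C_1=\sum_u\sum_c\alpha_u(c)\big(\alpha'_u(c)-1\big).$$

Expanding the products shows that $C_1$ is a cost on the chosen triples. The counts $\alpha_u$ and $\alpha'_u$ may use different predicates, so individual terms can be negative. The next lemma shows that such gains are always outweighed.

**Lemma 5.2.** *Suppose $C_0=0$. Then $C_1\ge0$, with equality exactly when the assignment is levelled.*

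*Proof.* In a levelled assignment, a constant $c$ of level $i$ has $\alpha_u(c)=\alpha'_u(c)=R_{i+T-1}-2R_{i+T}\in\{0,1\}$. Hence $C_1=0$. Now assume only (R1) and (R2).

**1. Sections.** A *section* $b$ chooses a constant in each class so that $D_{XY}(b_X,b_Y)=0$ for all pairs. Here $b_X$ denotes the choice in the class of $X$.

For a constant $a$ in class $u$, the value $D_{XY}(a,b_Y)$ is the same for all pairs with $X\in u$. Indeed, the first move in (1) preserves it by (R1), and the second preserves it because $D$ is shared. Denote this value by $D(a,b)$.

By (R2), each class has a constant with $F=0$. By (R1), these form a section $b^0$, and $D(a,b^0)=F(a)$ for all $a$. Suppose $b^i$ is a section and every class has a constant $a$ with $D(a,b^i)=1$. Choose one in each class to form $b^{i+1}$. Applying (R1) to $(b^{i+1}_X,b^{i+1}_Y,b^i_Z)$ shows that $b^{i+1}$ is a section.

**2. Partial levels.** Suppose $b^0,\dots,b^k$ have been built. Applying (R1) to $(a,b^{i+1}_Y,b^i_Z)$ gives

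$$\big(D(a,b^i),D(a,b^{i+1})\big)=([z],[z-1])$$

for some integer $z$. So the sequence $D(a,b^i)$ starts at a nonnegative value, may stay at $T$ for a while, and then drops by one at each step until it reaches $-T$. Hence there is a unique $\ell(a)\in\{0,\dots,k+T\}$ with $D(a,b^i)=[\ell(a)-i]$ for all $i\le k$.

The constants of $b^i$ have level $i$, so the construction stops. Let $k$ be its last index. Then every class contains the levels $0,\dots,k$, and some class lacks level $k+1$.

If $\ell(c)=i\le k$, then (R1) applied to $(a,c,b^i_Z)$ gives $D_{XY}(a,c)=D(a,b^i)$. Requirement (R1) also gives $D_{XY}(a,c)=-D_{YX}(c,a)$. Therefore

$$D_{XY}(a,c)=[\ell(a)-\ell(c)]\qquad\text{whenever }\min(\ell(a),\ell(c))\le k.\tag{2}$$

**3. Errors in the sizes.** Let $r^u_j$ count the constants of level at least $j$ in class $u$. By (2), every $c$ of level $i\le k$ has

$$\alpha_u(c)=\alpha'_u(c)=r^u_{i+T-1}-2r^u_{i+T}.$$

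Let $\beta^u_i$ be the distance of this integer from $\{0,1\}$. The corresponding term of $C_1$ is $\beta^u_i(\beta^u_i+1)\ge0$.

By (R2), $r^u_j=R_j$ for $j\le T$. For $T<j\le k+T$, using $R_{j-1}-2R_j\in\{0,1\}$, we have

$$2|r^u_j-R_j|\le|r^u_{j-1}-R_{j-1}|+\beta^u_{j-T}+1.$$

Since all terms are integers, induction gives

$$|r^u_j-R_j|\le\max_{i\le j-T}\beta^u_i\qquad(T<j\le k+T).\tag{3}$$

Call $j$ *good* if $|r^u_j-R_j|\le R_j/8$ for all $u$. If $i$ and $i+1$ are good, then the number of constants of level $i$ in each class is at least

$$\tfrac78R_i-\tfrac98R_{i+1}\ge R_i/4.\tag{4}$$

**4. Suppose every $j\le k+2$ is good.** Some class lacks level $k+1$, so (4) forces $R_{k+1}=0$. Then $r^u_{k+1}=0$ for all $u$. Every constant has level at most $k$, and $C_1\ge0$. If $C_1=0$, then all $\beta^u_i$ vanish, because the levels $0,\dots,k$ are nonempty. By (2) and (3), the assignment is levelled.

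**5. Otherwise, let $j\le k+2$ be the first index that is not good.** Then $j>T$. Put $\rho=R_{j-1}$. We have $\rho\ge1$, since otherwise all $r^u_{j-1}$ would vanish and $j$ would be good.

By (3), there are a class $u$ and an index $i\le j-T$ with $\beta^u_i>R_j/8$. Thus $\beta^u_i\ge(R_j+1)/8\ge\rho/16$. By (4), the class of $Y_u$ has at least $R_i/4\ge2^{T-3}\rho$ constants of level $i$. Together they contribute at least $2^{T-11}\rho^3$ to $C_1$.

Negative terms can come only from constants $c$ of level greater than $k$. Since $j-1\le k+1$ is good, each class has at most $2\rho$ such constants. By (2), only constants $a$ of level greater than $k$ contribute to $\alpha(c)$ or $\alpha'(c)$, each by at most one in absolute value. So each such term is at least $-2\rho\cdot3\rho$, and there are at most $2N\rho$ of them. Hence

$$C_1\ge(2^{T-11}-12N)\rho^3>0.\qquad\square$$

### 5.3 Naming the Constants

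There are only logarithmically many levels. We use them as digit positions to distinguish all $n$ constants. Each cost below is analyzed under the assumption that the earlier costs vanish.

**Names.** Introduce shared Boolean predicates $A_{XY}$. Let $C_2$ count the violations, over all triples, of

$$D_{YZ}(Y,Z)=0\ \Rightarrow\ \big(A_{XY}(X,Y)\Leftrightarrow A_{XZ}(X,Z)\big).$$

All classes have the same nonempty levels. So, by the moves (1), $C_2=0$ exactly when each constant $a$ has a set of levels $\Lambda(a)$, independent of the pair, such that $A_{XY}(a,b)\Leftrightarrow\ell(b)\in\Lambda(a)$. All classes also have the same level sizes. Hence the *name*

$$v(a)=\#\{b:A_{XY}(a,b)\}$$

is independent of the pair as well.

Each constant can be given any name in $\{0,\dots,n\}$. Indeed, level $i$ has size $R_i-R_{i+1}\le R_{i+1}+1$. By downward induction, the levels from $i$ onwards represent every integer from $0$ to $R_i$.

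For a triple $(X,Y,Z)$ and a Boolean predicate $G(X,Y)$, we have

$$\sum_a v(a)^2=\sum_{a,b,c}A_{XY}(a,b)A_{XZ}(a,c),$$

$$\sum_{a,b}G(a,b)\big(v(a)-v(b)\big)=\sum_{a,b,c}G(a,b)\big(A_{XZ}(a,c)-A_{YZ}(b,c)\big).$$

The sums $\sum_a v(a)$ and $\sum_aG(a)v(a)$, for unary $G$, expand similarly. The costs below are defined by these expansions, so they make sense for all assignments.

**Distinct names.** Introduce a Boolean predicate $E_u(X_u,X'_u)$ for each class, and put

$$C_3=\sum_u\Big(\sum_a v(a)^2-\sum_{a,b}E_u(a,b)\big(v(a)-v(b)\big)-(n+1)\sum_a v(a)+\sum_{i=1}^n i^2\Big),$$

where $a,b$ range over the constants of class $u$. Sort their names as $v_1\le\dots\le v_n$. The maximum over $E_u$ of the sum involving $E_u$ is

$$\sum_{j<i}(v_i-v_j)=\sum_i(2i-n-1)v_i.$$

So the minimum of the term for $u$ is $\sum_i(v_i-i)^2$. This completion of squares is borrowed from the one-dimensional Coulomb gas [3]. Thus $C_3\ge0$, and zero is attainable exactly when the names in every class are $1,\dots,n$.

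**Comparisons.** Let $g$ be an affine function of one or two names that takes only odd integer values, and let $G$ be a new predicate on the corresponding variables. The cost

$$\sum\max(g,0)-\sum G\cdot g$$

is nonnegative, and it vanishes exactly when $G\Leftrightarrow g>0$. Since the names are $1,\dots,n$, we can replace the first sum by a constant depending only on $n$.

Fix a triple $(X,Y,Z)$, with constants $a,b,c$. Let $C_4$ be the sum of these costs for the functions

$$2(v(c)-v(a)-\theta)+1\quad(\theta=0,1,2),\qquad 3-2v(a),\qquad 2v(a)-2n+1,$$

and for the same functions with $b$ in place of $a$. The constants involved are sums of quadratic polynomials over intervals, so they are computable in time polynomial in $\log n$. When $C_4=0$, quantifier-free formulas express $v(c)=v(a)$, $v(c)=v(a)+1$ and $v(a)\in\{1,n\}$, and likewise for $b$.

**Tiles.** Introduce three separate tile-valued predicates $\tau(X,Y)$, $\tau'(X,Z)$ and $\tau''(Z,Y)$. Let $C_5$ count the violations of

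$$\begin{aligned}
v(c)=v(b)&\ \Rightarrow\ \tau'(a,c)=\tau(a,b), & v(c)=v(b)+1&\ \Rightarrow\ (\tau(a,b),\tau'(a,c))\in\mathsf H,\\
v(c)=v(a)&\ \Rightarrow\ \tau''(c,b)=\tau(a,b), & v(c)=v(a)+1&\ \Rightarrow\ (\tau(a,b),\tau''(c,b))\in\mathsf V,
\end{aligned}$$

and of $v(a),v(b)\in\{1,n\}\Rightarrow\tau(a,b)=t_1$. The left column makes $\tau'$ and $\tau''$ copies of $\tau$. The other conditions say that placing $\tau(a,b)$ in row $v(a)$ and column $v(b)$ gives a tiling as in Fact 2.3.

*Proof of Theorem 5.1.* The costs $C_0,\dots,C_5$ are integer-valued and use a fixed set of formulas following $\mathcal B$. Each is nonnegative when its predecessors vanish. All six can vanish together exactly when the grid can be tiled.

There is a constant integer $\kappa$ such that $|C_j|\le\kappa n^3$ for all assignments. Put $\Omega=\kappa n^3+1$ and

$$C=\sum_{j=0}^5\Omega^{5-j}C_j.$$

If some $C_j$ is nonzero, the first such cost is positive and outweighs all later terms. Hence $\min C\le0$ exactly when a tiling exists. The coefficients of $C$ are bounded by a polynomial in $n$ and computable in time polynomial in $\log n$. $\square$

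A domain lifted algorithm for this MLN would decide the tiling problem in time polynomial in $n$, giving EXP = NEXP. This completes the proof of Theorem 3.1.

### 5.4 Keeping the Atoms Fixed

An MLN following $\mathcal B(M)$ may have atoms on sets of variables where $M$ has none. For theories such as $M_2$, this freedom is unnecessary. Call $M'$ a *variant* of $M$ if its predicates are copies of predicates of $M$, and each of its formulas uses only copies of the atoms of one formula of $M$, with the same arguments. This amounts to keeping the atoms of $M$ while choosing their finite ranges and the potentials freely.

**Corollary 5.1.** *Suppose $M$ has no equality, its predicates have arity at most two, and any two variables of a formula appear together in one of that formula's atoms. If $\mathrm{cw}(\mathcal B(M))\le2$, then MAP inference is domain lifted for every variant of $M$. Otherwise, it is NEXP-complete for some variant.*

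*Proof.* Variants follow $\mathcal B(M)$, which gives the first claim. For the second, we rewrite the MLN of Theorem 5.1 in two steps.

First, replace each unary predicate $Q$ on a class $u$ by shared predicates $Q_{XY}$ with $X\in u$. Require $Q_{XY}(X,Y)=Q_{XZ}(X,Z)$ on all such triples. By (1), these predicates then represent one function of the first argument. If the replacement adds variables to a formula, divide its weight by $n$ for each added variable.

Second, consider a binary predicate $Q$ used on pairs of one $\approx$-class. For every predicate of $M$, and each order of its arguments that gives a pair in this class, introduce a copy that represents $Q$ when read in that order. Require two copies to agree whenever they cover the same pair of a formula of $M$. These coincidences generate $\approx$, so all copies represent one relation. Every pair is covered by an atom, so each occurrence of $Q$ can be replaced by a copy.

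Finally, penalize each violation of the new requirements by more than the largest absolute value of the remaining cost. $\square$

## 6 Conclusion and Future Work

We have classified all binding patterns by the worst-case complexity of MAP inference without evidence. Core width two is the boundary of domain lifted inference, unless EXP = NEXP. Within that boundary, degree three is the limit of polylogarithmic time, unless P = NP. Peeling combines the binomial and single occurrence arguments, and the order of its steps does not affect whether it succeeds.

Three questions remain. First, our bound on the number of cells can grow exponentially with each deletion, and we have not determined which order gives the fastest algorithm. Second, our lower bounds use weights that depend on the input, so the classification for fixed weights is open. Third, a hard pattern is also followed by easy MLNs. The tautology at extremes rule of [19] finds some of them by inspecting connectives and the signs of weights. Theorem 3.1 shows that, unless EXP = NEXP, any further domain lifted class must likewise use information beyond the binding pattern.
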